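# The Exchange Rate Between Fine and Coarse Labels in Active Over-Labeling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A binary concept often splits into subconcepts, and a learner can pay extra to be told which subconcept a positive instance belongs to. We determine what such *over-labeling* is worth in the noise-free PAC model, where only the positive class is subdivided and computation is unrestricted. A shattering dimension $d$ characterizes learnability, even with infinitely many subconcepts. It gives the passive sample complexity of every class with $d\ge2$ up to a factor $O((\log^*1/\epsilon)^2)$.

Our main result concerns active learners that buy both kinds of label. Let $v\ge d$ be the VC dimension of the coarse concepts. For every $s\ge d$, error $\epsilon$ is attained at constant confidence with $O(s/\epsilon)$ coarse labels and $O(d\log(2+\min\{v/s,1/\epsilon\}))$ fine labels. When $v$ is finite, the number of fine labels therefore stays bounded as $\epsilon\to0$. In the worst case over classes with given $d$ and $v$, this tradeoff is optimal up to constants, and the break-even price of a fine label is of order $v/(d\epsilon)$ coarse labels.

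## 1 Introduction

Annotators can often say more than a task requires. Someone who recognizes a phrase as an organization can usually tell whether it is a bank or a railroad. Mo, Scott and Downey [1] proposed buying such fine labels even when only the coarse concept is wanted, and called this *active over-labeling*. They proved advantages for unions of boxes and of intervals, and measured the price at which fine labels stop being worthwhile. They left algorithms that adapt the mix of labels as future work.

Their work raises two general questions. Which classes can be learned by over-labeling? And how many coarse labels does a given number of fine labels replace? We answer both for noise-free labels and learners with unrestricted computation. As in [1], only the positive class is subdivided.

The first answer is a dimension $d$: the largest number of positive instances that can be made negative in every combination while the others keep their fine labels. For $d\ge2$, passive learning at constant confidence takes between $\Omega(d/\epsilon)$ and $O(d(\log^*1/\epsilon)^2/\epsilon)$ examples (Theorem 1). The previous bound in terms of this dimension grows with the number of fine labels [2]. For ordinary multiclass learning, such dependence cannot be removed [3].

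The second answer is a tradeoff. If the coarse concepts have VC dimension $v$, coarse labels alone can cost $\Theta(v/\epsilon)$. Each additional $O(d)$ fine labels halve this bound, until it reaches $O(d/\epsilon)$ (Theorem 2). For every $d\le v$ there is a class on which no learner does better, up to constants (Theorem 3). With $k\ge3$ subconcepts, $O(d\log\log k)$ fine labels bring the coarse count down to $O(d/\epsilon)$, however small $\epsilon$ is. In earlier boosting methods for expensive annotations, the annotation count grows with $\log(1/\epsilon)$ [4, 17].

Section 2 defines the model. Section 3 states the theorems and proves the basic inequality and the lower bounds. Section 4 gives the active algorithm, and Section 5 proves the iterated-logarithm bound. Section 6 treats prices, Section 7 reviews related work, and Section 8 concludes.

## 2 Problem Definition

Let $X$ be a countable instance space and let $\mathcal A$ be the countable set of leaves of a labeling tree. A target is a function $f:X\to\mathcal A\cup\{0\}$ from a known class $F$. An instance is *negative* if $f(x)=0$ and *positive* otherwise. Its *leaf label* is $f(x)$ and its *root label* is $\bar f(x)=\mathbf 1[f(x)\ne0]$. To study an intermediate level of the tree, cut the tree at that level.

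Instances are drawn independently from an unknown distribution $P$. The learner may be randomized and may output any $h:X\to\{0,1\}$. It must achieve $P(h\ne\bar f)\le\epsilon$ with probability at least $1-\delta$, for every $P$ and every $f\in F$.

A *passive* learner receives instances with their leaf labels. An *active* learner draws unlabeled instances for free and buys either label of any of them, within fixed budgets. For active learners we take $\delta=1/100$.

Logarithms are base 2 unless written $\ln$. We take $\log^*$ to be at least 1. Constants are absolute.

**Definition.** Let $f$ be positive on a finite set $T$. A class $V$ *shatters* $(T,f)$ if, for every $Z\subseteq T$, some $g\in V$ is $0$ on $Z$ and equals $f$ on $T\setminus Z$. The *over-labeling dimension* $d$ of $F$ is the supremum of $|T|$ over pairs shattered by $F$.

We write $v$ for the VC dimension of $\{\bar f:f\in F\}$. Clearly $d\le v$, with equality when there is one leaf. We assume $d\ge1$, since otherwise there is only one root concept.

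### 2.1 Intuition

Suppose the root concept is a union of $k$ sets from a class of VC dimension $u$, and a leaf label is the index of any one set containing the instance. In a shattered pair, the instances with label $i$ are shattered in the ordinary sense by the choices of the $i$th set. Hence $d\le ku$, even when the sets overlap.

The gap between $d$ and $v$ can be arbitrary. For $1\le d\le v\le\infty$ with $d$ finite, define the *nested class* $\mathcal N_{d,v}$ on $d$ disjoint infinite blocks. A target chooses a finite sequence of distinct instances in each block, with at most $v$ instances in all. The label of the $r$th instance of a sequence is the set of its first $r$ instances. All other instances are negative. (Labels that name sets are a device from [6].)

The root concepts are the finite sets of size at most $v$, so their VC dimension is $v$. Of two positives in one block, the label of the later one forces the earlier one to be positive. So the over-labeling dimension is $d$.

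In this class, the leaf label of a newly found positive exposes about half of the hidden positives of its block. Thus about $d$ leaf labels halve what remains to be learned. We will show that every class admits this rate of progress.

## 3 Theoretical Results

### 3.1 PAC Learning with Over-labeling

**Theorem 1.** *If $d=\infty$, then $F$ is not learnable, passively or actively. If $2\le d<\infty$, $\epsilon\le1/8$ and $\delta\le1/100$, its passive sample complexity is*

$$\Omega\!\left(\frac{d+\log(1/\delta)}{\epsilon}\right)\quad\text{and}\quad O\!\left(\frac{d\,(\log^*1/\epsilon)^2+\log(1/\delta)}{\epsilon}\right).$$

*Proof of the lower bounds:* Restrict $P$ to a shattered set $T$, and restrict the target to its $2^{|T|}$ witnesses. Root labels now determine leaf labels, so the binary lower bound $\Omega((|T|+\log(1/\delta))/\epsilon)$ of [7] applies. For a uniformly random witness, every unpurchased root label is a fair coin. Hence no finite active budget suffices when $|T|$ is unbounded. □

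The upper bound is proved in Section 5. It rests on the following inequality, as does the active algorithm. The idea of counting shattered sets comes from Pajor's proof of Sauer's lemma [8], and was used for prediction in [9].

**Lemma 1.** *For every finite $N\subseteq X$, there is a randomized rule that predicts $\bar f(x)$ from the leaf labels on $N\setminus\{x\}$ and has the following property. If $f\in F$ has $K$ positives in $N$, the error probabilities summed over $x\in N$ are at most $d\log(e(1+K/d))$.*

*Proof:* Write $N=\{1,\dots,n\}$ in a fixed order. Let $V_i$ consist of the members of $F$ that agree with $f$ on $\{i+1,\dots,n\}$. Let $\Phi_i$ count the sets $T\subseteq\{1,\dots,i\}$ for which $V_i$ shatters $(T,f)$. Then $\Phi_0=1$, and

$$\Phi_n\le\sum_{j\le d}\binom Kj\le\big(e(1+K/d)\big)^d .$$

Fix $i$. For each label $y$, let $\mathcal S_y$ be the family of sets $T\subseteq\{1,\dots,i-1\}$ for which $\{g\in V_i:g(i)=y\}$ shatters $(T,f)$. These families can be computed without knowing $f(i)$, and $|\mathcal S_{f(i)}|=\Phi_{i-1}\ge1$. Put

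$$\rho=\frac{|\mathcal S_0|}{\max_{a\in\mathcal A}|\mathcal S_a|}\in[0,\infty],$$

and predict "negative" with probability $\min\{1,\rho\}$.

Suppose $f(i)=a\ne0$. Then $\Phi_i$ counts each $T\in\mathcal S_0\cup\mathcal S_a$. It also counts $T\cup\{i\}$ for each $T\in\mathcal S_0\cap\mathcal S_a$. So $\Phi_i\ge|\mathcal S_0|+|\mathcal S_a|$, and the error probability is

$$\min\{1,\rho\}\le\log(1+\rho)\le\log(\Phi_i/\Phi_{i-1}).$$

Suppose $f(i)=0$. Since $\Phi_i\ge\max_y|\mathcal S_y|$, the error probability is

$$\max\{0,1-\rho\}\le\log\max\{1,1/\rho\}\le\log(\Phi_i/\Phi_{i-1}).$$

The sum over $i$ telescopes to $\log\Phi_n$. □

To use such a rule on a sample, let $N$ consist of the test instance and the distinct training instances. If the test instance occurs in the sample, return its known root label. This gives two learners.

*The weak learner* rounds the rule's prediction, which at most doubles its error. It is deterministic and depends only on the set of training examples. By exchangeability and Lemma 1, its expected error is at most $1/16$ after $m_0=O(d)$ examples. Its error is then at most $1/8$ with probability at least $1/2$.

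*The basic learner* uses the following result [10, Theorem 2.1]. Suppose a symmetric predictor has total leave-one-out loss at most $M_n$ on every realizable sample of size $n$, where losses lie in $[0,1]$ and $M_n$ is nondecreasing. Then, with probability $1-\delta$, its average risk over the sample prefixes of lengths $n/4,\dots,n-1$ is

$$O\big((M_n+\log(2/\delta))/n\big).\tag{3.1}$$

We take the loss to be the rule's probability of error. Averaging the prefix predictions and rounding at most doubles the risk. By Lemma 1, the resulting learner needs $O((d\log(2/\epsilon)+\log(2/\delta))/\epsilon)$ examples.

**Proposition 1.** *If the tree has $k$ leaves, then $v=O(d\log(k+1))$.*

*Proof:* Let the root concepts shatter $n\ge m_0$ instances, and give these the uniform distribution. Each of the $2^n$ root patterns is within Hamming distance $n/8$ of some output of the weak learner. There are at most $(e(k+1)n/m_0)^{m_0}$ labeled training sets, and each output is that close to at most $2^{0.55n}$ patterns. Thus $0.45n\le m_0\log(e(k+1)n/m_0)$, which gives the claim. □

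### 3.2 Label Complexity

For $s\ge d$, put

$$L=L(s,\epsilon)=\log\big(2+\min\{v/s,\;1/\epsilon\}\big).$$

**Theorem 2.** *Let $F$ have over-labeling dimension at most $d<\infty$ and root VC dimension at most $v\le\infty$. For every $s\ge d$ and $\epsilon\le1/2$, an active learner attains error $\epsilon$ with $O(s/\epsilon)$ root labels and $O(dL)$ leaf labels.*

The proof is in Section 4. Taking $s=d$ and using Proposition 1, a tree with $k\ge3$ leaves needs only $O(d/\epsilon)$ root labels and $O(d\log\log k)$ leaf labels. The next theorem shows that both counts in Theorem 2 are optimal in the worst case.

**Theorem 3.** *There is a constant $C_0$ such that the following holds for $\epsilon\le1/C_0$ and every active learner that attains error $\epsilon$ on $\mathcal N_{d,v}$.*

*(a) Its total label budget is $\Omega(d/\epsilon)$.*

*(b) If its root budget is at most $s/\epsilon$, where $d\le s\le v/C_0$, then its leaf budget is $\Omega(dL)$.*

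*Proof of (a):* This is the usual argument for singletons. Let $P$ be uniform on $n=\lfloor1/(2\epsilon)\rfloor$ instances from each block, and place one uniformly random positive in each block. Error at most $\epsilon$ requires that at least $d/2$ blocks be classified perfectly.

Fix the learner's randomness and all blocks but one. Until it finds the positive, the learner queries the remaining block along a fixed list, of some length $r\le n$. It classifies that block perfectly with probability at most $(r+1)/n$, and it makes at least $r/2$ queries there in expectation. For a total budget $B$, summing over blocks gives $0.99\,d/2\le(2B+d)/n$. So $B=\Omega(d/\epsilon)$.

*Proof of (b):* Put

$$\rho=\min\{v/s,1/\epsilon\}^{1/3},\qquad v'=s\rho^3\le v,\qquad p=\epsilon\rho\le\rho^{-2}.$$

We may assume $\rho$ is large, by the choice of $C_0$. Let $P$ be uniform on $\lfloor v'/(2pd)\rfloor$ instances from each block. Their total number $n$ satisfies

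$$\frac{s\rho^2}{4\epsilon}=\frac{v'}{4p}\le n\le\frac{v'}{2p}.$$

Give each of these instances an independent uniform value $\tau(x)\in[0,1]$. Make $x$ positive if $\tau(x)\le p$, and order the positives in each block by value. With probability at least $0.99$ there are at most $v'$ positives, and then the target belongs to $\mathcal N_{d,v}$. We enforce the budgets on all targets. We also reveal $\tau(x)$ whenever the leaf label of a positive $x$ is bought.

Suppose the leaf budget is $q<(d\ln\rho)/40$. Let $\tau_c$ be the largest value revealed in block $c$, or $0$ if there is none, and put $g_c=p-\tau_c$. The learner knows which instances of that block have value at most $\tau_c$; call these *exposed*.

Given the history, the values of the unexposed instances are independent. Each is uniform on $(\tau_c,1]$ if unpurchased, on $(\tau_c,p]$ if known to be positive, and on $(p,1]$ if known to be negative. A leaf purchase therefore either leaves $g_c$ unchanged or multiplies it by a uniform variable in $[0,1]$. At termination,

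$$\mathbb E\sum_c\ln(p/g_c)\le q .$$

With probability at least $0.9$, this sum is at most $(d\ln\rho)/4$. In that case at least half of the blocks have $g_c\ge\epsilon\sqrt\rho$. With probability at least $0.99$, at most $2s/\epsilon+v'\le n/4$ instances have been purchased or exposed.

When both events hold, those blocks contain at least $n/4$ instances that are neither purchased nor exposed. Each is positive independently, with probability $g_c/(1-\tau_c)\in[\epsilon\sqrt\rho,1/2]$. So each is misclassified independently with probability at least $\epsilon\sqrt\rho$.

The expected number of mistakes is then at least $2\epsilon n$, and $\epsilon n\ge\rho^2/4$ is large. By Chebyshev's inequality there are more than $\epsilon n$ mistakes with probability at least $0.9$. The learner thus fails on a target in the class with probability at least $0.89\cdot0.9-0.01$, a contradiction. Finally, $\ln\rho=\Omega(L)$. □

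## 4 Approach

The algorithm spends leaf labels on locating the mistakes of a preliminary classifier. Once most mistakes are confined to a region of small probability, relearning that region is cheap.

We use three conventions.

- Subroutines have failure probability at most an arbitrarily small constant, unless we specify otherwise.
- It suffices to bound the expected purchases made up to the first failed subroutine. By Markov's inequality, stopping at a large multiple of that bound adds only a small constant to the failure probability.
- We add a dummy instance $\bot$ that is negative for all targets. This changes neither dimension.

The dummy lets us learn on any known region $G$ with $P(G)\le\mu\le1$. Run a learner at accuracy $\epsilon/(2\mu)$ on the distribution proportional to $P|_G$ plus mass $\mu$ at $\bot$. Sampling from this distribution needs no labels, and the output $g$ satisfies $P(G\cap\{g\ne\bar f\})\le\epsilon$.

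The first subroutine is boosting [12], used as in [4, 17].

**Lemma 2.** *Error $\epsilon\le1/2$ is attained by drawing $O(d\log^2(2/\epsilon)/\epsilon)$ instances, buying their root labels, and buying $O(d\log(2/\epsilon))$ of their leaf labels.*

*Proof:* Give the $n$ drawn instances equal weights. In each attempt, sample $m_0$ of them by weight, buy their leaf labels, and run the weak learner. Accept its output if the weighted error is at most $1/8$, which the root labels reveal. After accepting, double the weights of its mistakes. Each attempt is accepted with probability at least $1/2$.

After $r$ acceptances the total weight has grown by a factor of at most $(9/8)^r$. The weight of any mistake of the majority vote has grown by a factor of at least $2^{r/2}$. So $r=O(\log(2/\epsilon))$ gives empirical error at most $\epsilon/2$.

The vote is determined by $r$ sets of at most $m_0$ sample positions, for which there are at most $(en/m_0)^{m_0r}$ choices. Fix a choice. If its vote has true error above $\epsilon$, a Chernoff bound on the remaining positions shows that empirical error at most $\epsilon/2$ has probability $e^{-\Omega(\epsilon n)}$. A union bound finishes the proof when $n=Cm_0r\log(2/\epsilon)/\epsilon$ with $C$ large. □

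For a classifier $h$, write $\mathrm{Err}=\{h\ne\bar f\}$.

**Lemma 3 (Filter).** *Let $G$ be a known region with $P(G\cap\mathrm{Err})\le\eta$ and $P(G\setminus\mathrm{Err})\le\mu$, where $0<\eta\le\mu\le1$. Suppose a learner attains error $\alpha/3$ from $M$ instances. A successful run of it yields $G'\subseteq G$ with*

$$P\big((G\setminus G')\cap\mathrm{Err}\big)\le\alpha\eta,\qquad P(G'\setminus\mathrm{Err})\le\alpha\mu .$$

*The cost is at most $2M\mu/\eta$ root labels in expectation, plus the learner's leaf labels.*

*Proof:* Let $Q$ be the measure equal to $P$ on $G\cap\mathrm{Err}$, equal to $(\eta/\mu)P$ on $G\setminus\mathrm{Err}$, and with additional mass $\eta$ at $\bot$. Its total mass lies in $[\eta,3\eta]$.

Sample from it by repeated trials, each beginning with a fair coin. On heads, draw $x\sim P$. If $x\in G$, buy its root label and emit it with probability $1$ or $\eta/\mu$, as appropriate. On tails, emit $\bot$ with probability $\eta$. A trial emits with probability at least $\eta/2$ and buys a label with probability at most $\mu$. This gives the stated cost.

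The learner returns $g$ with $Q(g\ne\bar f)\le\alpha\eta$. Put $G'=G\cap\{g\ne h\}$. The classifier $g$ is wrong on both $(G\setminus G')\cap\mathrm{Err}$ and $G'\setminus\mathrm{Err}$, which proves both inequalities. □

**Lemma 4.** *Error $\epsilon\le1/2$ is attained with $O(sL^2/\epsilon)$ root labels and $O(dL)$ leaf labels.*

*Proof:* Put $R=\max\{2,v/s\}$. If $R\ge\epsilon^{-1/2}$, then $\log(2/\epsilon)=O(L)$ and Lemma 2 suffices. Otherwise $\epsilon R\le1/R$ and $\log R\le L$.

Root labels alone attain any error $\gamma$ with $O(v/\gamma)$ examples [11]. So $O(s/\epsilon)$ root labels give a classifier $h$ with error at most $\eta=\epsilon R$.

Apply Filter with $G=X$, $\mu=1$, $\alpha=1/R$ and the learner of Lemma 2. Here $M=O(dRL^2)$, so the cost is $O(dL^2/\epsilon)$ root labels and $O(dL)$ leaf labels. The mistakes of $h$ outside $G'$ have probability at most $\epsilon$, and $P(G')\le\eta+1/R\le2/R$.

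Relearn $G'$ from root labels, at accuracy $\epsilon R/4$. This costs $O(s/\epsilon)$. Using the result on $G'$ and $h$ elsewhere gives error $2\epsilon$. Rescale $\epsilon$. □

It remains to remove the factor $L^2$. We use a cascade of filters, in the spirit of [13]. Each filter makes mistakes cheaper to find for the next one, so later filters can afford greater accuracy.

> **Algorithm 1.** Set $I=\lceil2\log L\rceil$ and $J=\lceil3\log L\rceil$.
>
> 1. Obtain $h$ from Lemma 4 at accuracy $2^I\epsilon$. Set $U=\emptyset$.
> 2. For $i=I,I-1,\dots,1$:
>    - Set $G=X\setminus U$.
>    - For $j=1,\dots,J$, replace $G$ by the output of Filter with $\eta=2^i\epsilon$, $\mu=2^{1-j}$ and $\alpha=1/(4j^2)$. Use the basic learner with failure probability $2^{-i-j}/1000$.
>    - Add $G$ to $U$.
> 3. Learn $g$ on $U$ by Lemma 4, using the bound $P(U)\le L^{-2}$. Return $g$ on $U$ and $h$ elsewhere.

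*Proof of Theorem 2:* If $L$ is below a suitable constant, Lemma 4 suffices. Otherwise $\epsilon\le2^{1-L}$ implies $2^I\epsilon\le2^{-J}$, so $\eta\le\mu$ in every call to Filter.

Step 1 costs $O(s/\epsilon)$ root labels, because $2^I\ge L^2$. It costs $O(dL)$ leaf labels.

We claim that pass $i$ begins with $P(\mathrm{Err}\setminus U)\le2^i\epsilon$. This holds for $i=I$. Within a pass, filter $j$ leaves $P(G\setminus\mathrm{Err})\le2^{-j}$, as the next filter requires. The mistakes discarded during the pass have probability at most $2^i\epsilon\sum_j1/(4j^2)<2^{i-1}\epsilon$. This proves the claim, and at the end

$$P(\mathrm{Err}\setminus U)\le\epsilon,\qquad P(U)\le2^I\epsilon+I2^{-J}\le(I+1)L^{-3}\le L^{-2}.$$

Filter $(i,j)$ uses $M_{ij}=O(j^3(d+i))$ examples. The expected number of root labels in Step 2 is therefore at most

$$\sum_{i,j}\frac{M_{ij}\,2^{2-j}}{2^i\epsilon}=O(d/\epsilon).$$

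The number of leaf labels is at most $\sum_{i,j}M_{ij}=O(d\log^6L)=O(dL)$. The failure probabilities of the filters sum to at most $1/1000$.

Step 3 runs Lemma 4 at accuracy $\epsilon L^2/2$, so it costs $O(s/\epsilon)$ root labels and $O(dL)$ leaf labels. The final error is at most $2\epsilon$. Rescale $\epsilon$. □

## 5 The Iterated-Logarithm Bound

We now prove the upper bound of Theorem 1. A *prior* is a finitely supported random member $f$ of $F$, restricted to a finite set $N$. Let $\Delta(f)$ be the sum, over $x\in N$, of the Bayes error in predicting $\bar f(x)$ from the leaf labels on $N\setminus\{x\}$.

Let $D(n)$ be the supremum of $\Delta$ over priors with $|N|\le n$. Let $D(n,k)$ be the same supremum over priors that always have at most $k$ negatives. By Lemma 1 and Jensen's inequality,

$$\Delta(f)\le d\log\big(e(1+\mathbb E[\#\text{positives}]/d)\big).\tag{5.1}$$

We will also use a splitting inequality. Let $W\subseteq N$ be determined by randomness independent of $f$, and let it contain each instance with probability at most $t$. Let $H$ consist of that randomness and $f|_W$. If $H$ determines a partition of $N\setminus W$, then

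$$(1-t)\Delta(f)\le\mathbb E\sum_{\text{parts }N'}\Delta\big(f|_{N'}\text{ given }H\big).\tag{5.2}$$

Indeed, for $x\notin W$, the Bayes rule on the right uses only independent randomness and labels other than $f(x)$.

A *$t$-random set* contains each instance independently with probability $t$. Throughout, $n\ge d$, $m=100d$ and $\ell=\log(en/d)$. The next lemma confines a constant fraction of the negatives to a list whose size depends only polylogarithmically on $n$.

**Lemma 5.** *Suppose $|N|\le n$ and the prior always has between $2m$ and $k$ negatives. Draw $x_1,\dots,x_{2m}$ uniformly without replacement from the negatives, and let $W$ be an independent $t$-random set, with $0<t<1$. There is a set $U$, determined by $W$, $f|_W$ and the $x_i$, of size $O(k\ell^2/t^2)$, that contains an expected fraction at least $1/400$ of the negatives.*

*Proof:* Write $W$ as a union of $M=\lceil6\ell\rceil$ independent $p$-random sets $W_j$, so that $p\ge t/M$. Let $H_j$ consist of $W_1,\dots,W_j$ and their labels. Put

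$$\theta=2^{-300}p^2/k,\qquad q_i(x)=\Pr[x_i=x\mid H_M,x_1,\dots,x_{i-1}].$$

The function $q_i$ depends on $H_M$ only through $(W,f|_W)$. Call an index $i$ *light* if $q_i(x_i)\le\theta$. For any fixed set $O$ and any $r$ indices, successive conditioning gives

$$\Pr[\text{each of these indices is light and has }x_i\in O]\le(|O|\theta)^r.\tag{5.3}$$

This also holds given $H_M$ and any of the $x_i$ that precede all $r$ indices.

Let $E$ be the event that at most $d$ indices are not light. We will show that $\Pr[E]\le1/2$. Then some fixed $i$ fails to be light with probability at least $(d/2)/(2m)=1/400$, and we take

$$U=\{x:q_i(x)>\theta\}\cup\{x_1,\dots,x_{i-1}\}.$$

This set has size at most $1/\theta+2m$. Since $x_i$ is uniform among the negatives not yet drawn, $U$ has the required property.

Suppose instead that $\Pr[E]>1/2$. Put $Z=\{x_1,\dots,x_m\}$, $S=\{x_{m+1},\dots,x_{2m}\}$ and $T=Z\cup S$. Let $Y=Z$ on $E$, and let $Y=*$ otherwise. The entropy of $Y$ is at most $m\ell$. By the chain rule, we reach a contradiction if every $j<M$ satisfies

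$$I(Y;H_{j+1}\mid H_j)\ge m/5.\tag{5.4}$$

Fix $j$. Given $H_j$, draw an independent copy $f'$ of $f$ and a fresh $p$-random set $W'$. Say that $Z$ *fits* a set $B$ if some member of $F$ is $0$ on $Z$ and equals $f'$ on $B$. We claim that

$$\Pr[E\text{ and }Z\text{ fits }W']\le2^{-50d}.\tag{5.5}$$

If $(W',f')$ is replaced by $(W_{j+1},f)$, the same event has probability $\Pr[E]>1/2$, because $f$ is a witness. The left side of (5.4) is the relative entropy between the laws of $(H_j,Y,W_{j+1},f|_{W_{j+1}})$ and $(H_j,Y,W',f'|_{W'})$. By data processing, (5.5) bounds it below by $25d-1\ge m/5$.

To prove (5.5), condition on $H_j$ and $f'$. Call $S$ *compatible* if $Z$ fits $S\setminus S_0$ for some $S_0\subseteq S$ of size $2d$. Three events cover the event in (5.5).

*(i) $E$ holds and $T$ contains at least $2d$ negatives of $f'$.* At least $d$ light indices then fall among those negatives. By (5.3), the probability is at most $2^{2m}(k\theta)^d\le2^{-100d}$.

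*(ii) $T$ contains fewer than $2d$ negatives of $f'$, and $S$ is compatible.* Given $T$, the set $Z$ is uniform among $\binom{2m}m\ge2^{100d}$ possibilities. To count those that give a compatible $S$, first specify $S_0$, and then specify which negatives of $f'$ lie in $Z$.

Let $T'$ be the set of positives of $f'$ in $T\setminus S_0$. Some member of $F$ is $0$ on $Z\cap T'$ and equals $f'$ on the rest of $T'$. By the definition of $d$, the subsets of $T'$ with this property form a family of VC dimension at most $d$. Sauer's lemma bounds the total count by

$$\binom{200d}{2d}\,4^d\,(200e)^d\le2^{28d}.$$

The probability is therefore at most $2^{-72d}$.

*(iii) $E$ holds, $S$ is not compatible, and $Z$ fits $W'$.* We use the minimal-fragment argument for spread families [14, 15]. Condition also on $Z$. Let $\nu$ be the law of $S$, restricted without renormalizing to the event that $E$ holds and $S$ is not compatible. If $S$ contains a fixed set $A$ with $2d<|A|\le m$, then on $E$ at least half of $A$ is drawn at light indices. So (5.3) gives

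$$\nu(S\supseteq A)\le2^m(m\theta)^{|A|/2}.$$

Suppose $Z$ fits $W'$. Then every member of the support of $\nu$ has more than $2d$ elements outside $W'$. Given $S$ in the support, choose a support member $S'\subseteq W'\cup S$ that minimizes $|S'\setminus W'|$. Put $A=S'\setminus W'$ and $Q=W'\cup A$. Then $A\subseteq S$ and $|A|>2d$.

For each set $Q$ that contains a support member, fix one such member $\chi(Q)$. Minimality forces $\chi(Q)\setminus W'=A$, so $A\subseteq\chi(Q)$. The pair $(Q,A)$ determines $W'=Q\setminus A$, and $\Pr[W'=Q\setminus A]\le p^{-|A|}\Pr[W'=Q]$. The probability of (iii) is thus at most

$$\sum_Q\Pr[W'=Q]\sum_{\substack{A\subseteq\chi(Q)\\|A|>2d}}p^{-|A|}\,\nu(S\supseteq A)\le4^m(m\theta/p^2)^d\le2^{-100d}.$$

The three bounds sum to less than $2^{-50d}$. □

**Lemma 6.** *For $k\ge2d$,*

$$D(n,k)=O\big(d\,(\log^*(n/d))^2+d\log(k/d)\big).$$

*Proof:* Let $K$ be the number of negatives and put $c=1/800$. In a *round at rate $\tau$*, we observe the labels on two independent $\tau$-random sets, the second in random order. If $K\ge2m/\tau$, the second set supplies $2m$ uniformly drawn negatives with probability at least $1/2$.

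Use the list that Lemma 5 gives for the prior reweighted by $K\cdot\mathbf 1[K\ge2m/\tau]$. Use the empty list whenever this is undefined. Under the original prior, the expected number of negatives in the list is at least $c(\mathbb EK-2m/\tau)$.

Fix $t\le1/2$. Perform $R=\lceil c^{-1}\ln(k/d)\rceil$ rounds at rates

$$\tau_j=(ct/4)(1-c/2)^{R-j},\qquad j=1,\dots,R.$$

Each round applies to the instances not yet listed, under the prior conditioned on all earlier observations. The random sets are drawn on all of $N$, independently of $f$. An instance is observed with probability at most $2\sum_j\tau_j\le t$. The expected number of negatives never listed is at most

$$(1-c)^Rk+\sum_j(1-c)^{R-j}\frac{2mc}{\tau_j}=O(d/t).$$

Since $\tau_j\ge ctd/(4k)$ and $R=O(k/d)$, the lists have total size at most $dB\ell^2$. Here $B=C(k/d)^4/t^2$ for a large constant $C$. Apply (5.2) to the listed and unlisted instances, predicting "positive" on the latter. This gives

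$$(1-t)D(n,k)\le O(d/t)+D(dB\ell^2,k).$$

Each application replaces $u=n/d$ by $B\log^2(eu)\le\max\{B^3,\log^3(eu)\}$. So $u\le B^3$ is reached within $J=O(\log^*(n/d))$ applications, where $J$ does not depend on $k$ or $t$. Choose $t=1/(2J)$, so that $(1-t)^{-J}\le2$. Bounding the last term by (5.1) gives $D(n,k)=O(dJ^2+d\log B)$, as required. □

*Proof of the upper bound in Theorem 1:* Write $D=D(n)$, which is finite by (5.1). Take any prior on at most $n$ instances, and observe the labels on a $\frac12$-random set $W$. Split $N\setminus W$ into $N_0$ and $N_1$ according to whether the Bayes prediction is negative or positive.

Whether $x\in W$ is a fair coin independent of $W\setminus\{x\}$. Hence the expected number of wrong predictions equals $\mathbb E_W\Delta(f|_W)\le D$. By (5.1), the part $N_0$ contributes at most $d\log(e(1+D/d))$ to (5.2).

The number $K$ of negatives in $N_1$ has mean at most $D$. Put $k=\lceil4D\rceil+2d$. To predict at $x\in N_1$, count the negatives in $N_1\setminus\{x\}$. If there are fewer than $k$, use the Bayes rule conditioned on $K\le k$. Otherwise use the Bayes rule conditioned on $K\ge k$. So $N_1$ contributes at most

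$$D(n,k)+\Pr[K\ge k]\,D\le D(n,k)+D/4 .$$

Taking the supremum over priors in (5.2), we get

$$D/4\le d\log(e(1+D/d))+D(n,k).$$

Lemma 6 now gives $D/d=O((\log^*(n/d))^2+\log(2+D/d))$. Therefore $D(n)=O(d(\log^*(n/d))^2)$.

Finally, fix $N$. A leave-one-out rule assigns a prediction probability to each instance and each labeling of the other instances. For any finite set of targets, the minimax theorem gives a rule with total error at most $D(|N|)$ on each. The rules form a compact product space, and each target imposes a closed constraint. So one rule works for all of $F$. Applying (3.1) with $M_n=D(n)$, then averaging and rounding, proves the theorem. □

## 6 Discussion

We can now compare purchasing strategies by price. Let a root label cost 1 and a leaf label cost $\lambda\ge1$.

**Corollary 1.** *Let $\epsilon$ be sufficiently small. In the worst case over classes with dimensions $d$ and $v$, the least budget with which an active learner attains error $\epsilon$ is*

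$$\Theta\!\left(\min\left\{\frac v\epsilon,\ \inf_{s\ge d}\Big(\frac s\epsilon+\lambda d\,L(s,\epsilon)\Big)\right\}\right).$$

*Proof:* The upper bound follows from Theorem 2 and the root-only learner of [11]. For the lower bound, consider a learner for $\mathcal N_{d,v}$ with budget $B$, and put $s=\max\{d,\epsilon B\}$. Theorem 3(a) gives $s/\epsilon=O(B)$. If $s>v/C_0$, then $B=\Omega(v/\epsilon)$. Otherwise Theorem 3(b) gives $B=\Omega(\lambda dL)$. □

For finite $v$, this locates the worst-case break-even price at

$$\lambda^*=\frac{v}{d\epsilon}.$$

If $\lambda\ge\lambda^*$, leaf labels save at most a constant factor. If $\lambda\le\lambda^*/R$ and $v/d\ge R\ge2$, the choice $s=v/R$ saves a factor $\Omega(R/\log R)$. Thus the break-even price is the root-only budget divided by $d$. This is consistent with the experiments of [1], where larger budgets made more expensive fine labels worthwhile.

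The assumption that all negatives share one label is essential to Theorem 1. If both classes are subdivided, the analogous dimension fixes one positive and one negative label at each instance, and requires all combinations to occur.

**Proposition 2.** *When both classes are subdivided, there is an unlearnable class for which this dimension is 1.*

*Proof:* For each $n$, consider the following targets on the positive integers. An instance $i\le n$ has label $(n,b_i,(u_{ij})_{j\le n,\,j\ne i})$. Here $b_i$ is its root label, $u_{ij}\in\mathbb Z_4$, and $u_{ij}\equiv b_i\pmod 2$. For $i<j$ we require $u_{ji}-u_{ij}\in\{0,1\}$. Instances above $n$ have the negative label $(n,0)$. Take the union over $n$.

Given the other labels, an instance $i\le n$ has exactly two possible labels, one for each value of $b_i$. For a uniformly random target, every unseen root label is therefore a fair coin. Since $n$ is arbitrary, the class is unlearnable.

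The four witnesses for a shattered pair $i<j$ must share the same $n$, and $j\le n$. They would give a 4-cycle in the bipartite graph of allowed pairs $(u_{ij},u_{ji})$. That graph is an 8-cycle, so no pair is shattered. □

## 7 Related Work

The model and the question of prices are due to Mo, Scott and Downey [1]. Fine labels are a form of privileged information [19]. Their benefits have also been analyzed for particular neural network models [22] and for chain-of-thought supervision [20].

The closest characterization is by Hanneke, Mansouri, Pour, Shaeiri and Wang [2], who study learning with several correct answers. Passive over-labeling embeds in their model, with answer sets $\{+,a\}$ for positives and $\{-\}$ for negatives. Under this embedding, our $d$ is their generalization of the Natarajan dimension [5].

For $k$ labels and constant confidence, they obtain sample complexity $O((d/\epsilon)\log(dk/\epsilon))$. For countably many labels they use a different "packed" dimension $p$, and obtain $O((p/\epsilon)\log^2(p/\epsilon))$. Some such change is necessary in their generality. Already in multiclass learning the Natarajan dimension fails, and the DS dimension governs the sample complexity [3, 16]. Theorem 1 shows that for over-labeling the simple dimension suffices, with no dependence on $k$ and only an iterated-logarithm overhead.

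The closest algorithms come from chain-of-thought learning. Rajaraman et al. [4] use boosting to learn from $\tilde O(d'/\epsilon)$ cheaply verified prompts and $d'\,\mathrm{polylog}(1/\epsilon)$ expensive demonstrations. Here $d'$ is the Natarajan dimension of a next-token class, and we suppress other parameters. Joshi et al. [17] also combine cheap outcome labels with boosting. Lemma 2 follows this approach. Theorems 2 and 3 go further by removing the logarithmic overhead from the cheap labels, bounding the expensive labels independently of $\epsilon$ when $v<\infty$, and giving matching worst-case lower bounds.

Hanneke and Yang [21] determined minimax label complexities, up to logarithmic factors, for active learning with a single kind of label. Xu et al. [18] derive a break-even price in the opposite direction from ours, where coarse observations help to predict a fine response.

## 8 Conclusions

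In the noise-free setting, the over-labeling dimension decides which hierarchically decomposable concepts are learnable. Together with the root VC dimension, it determines the worst-case tradeoff between root and leaf labels up to constant factors. The tradeoff is attained by spending leaf labels on the regions where a preliminary classifier is wrong.

Several questions remain. We do not know whether the factor $(\log^*1/\epsilon)^2$ in the passive bound can be removed. Our general weak learner counts shattered sets and is not computationally efficient. Finally, we have not treated noisy leaf labels, for which the tradeoff may be different.

## References

[1] Y. Mo, S. Scott and D. Downey, "Learning hierarchically decomposable concepts with active over-labeling," *ICDM*, 2016.

[2] S. Hanneke, F. Mansouri, A. F. Pour, A. Shaeiri and K. Wang, "PAC learning with multiple correct answers," arXiv:2611.05133, 2026.

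[3] N. Brukhim, D. Carmon, I. Dinur, S. Moran and A. Yehudayoff, "A characterization of multiclass learnability," *FOCS*, 2022.

[4] N. Rajaraman, A. Huang, M. Dudík, R. Schapire, D. J. Foster and A. Krishnamurthy, "Learning to reason with curriculum I: Provable benefits of autocurriculum," arXiv:2603.18325, 2026.

[5] B. K. Natarajan, "On learning sets and functions," *Machine Learning*, vol. 4, 1989.

[6] A. Daniely, S. Sabato, S. Ben-David and S. Shalev-Shwartz, "Multiclass learnability and the ERM principle," *JMLR*, vol. 16, 2015.

[7] A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant, "A general lower bound on the number of examples needed for learning," *Information and Computation*, vol. 82, 1989.

[8] A. Pajor, *Sous-espaces $\ell_1^n$ des espaces de Banach*, Hermann, 1985.

[9] N. Alon, S. Hanneke, R. Holzman and S. Moran, "A theory of PAC learnability of partial concept classes," *FOCS*, 2021.

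[10] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy, "Optimal PAC bounds without uniform convergence," *FOCS*, 2023. arXiv:2304.09167.

[11] S. Hanneke, "The optimal sample complexity of PAC learning," *JMLR*, vol. 17, 2016.

[12] Y. Freund and R. E. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *JCSS*, vol. 55, 1997.

[13] P. Viola and M. Jones, "Rapid object detection using a boosted cascade of simple features," *CVPR*, 2001.

[14] R. Alweiss, S. Lovett, K. Wu and J. Zhang, "Improved bounds for the sunflower lemma," *Annals of Mathematics*, vol. 194, 2021.

[15] J. Park and H. T. Pham, "A proof of the Kahn–Kalai conjecture," *Journal of the AMS*, vol. 37, 2024.

[16] C. Pabbaraju, "The optimal sample complexity of multiclass and list learning," arXiv:2604.24749, 2026.

[17] N. Joshi, R. Magen, N. Srebro, N. Tsilivis and G. Vardi, "Learning to think from multiple thinkers: How chain-of-thought heterogeneity affects efficient learnability," arXiv:2604.24737, 2026.

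[18] J. Xu, S. Jha, A. Singh and B. Wilder, "When is coarse supervision worth it? Cost-aware learning under unknown aggregation," arXiv:2609.36704, 2026.

[19] V. Vapnik and A. Vashist, "A new learning paradigm: Learning using privileged information," *Neural Networks*, vol. 22, 2009.

[20] A. Altabaa, O. Montasser and J. Lafferty, "CoT information: Improved sample complexity under chain-of-thought supervision," arXiv:2505.15927, 2025.

[21] S. Hanneke and L. Yang, "Minimax analysis of active learning," *JMLR*, vol. 16, 2015.

[22] G. Z. Hong, Y. Cui, A. Fuxman, S. Chan and E. Luo, "Why fine-grained labels in pretraining benefit generalization?" arXiv:2410.23129, 2024.
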